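\documentclass[journal,11pt,draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\ST}{\mathcal{S}_{\Theta}}
\newcommand{\SX}{\mathcal{S}_{\mathcal{X}}}
\newcommand{\LL}{\mathcal{L}_{2}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\WW}{\mathrm{WWB}^{\ast}}
\newcommand{\MMSE}{\mathrm{MMSE}}

\begin{document}

\title{The tightest Weiss-Weinstein bounds and their relationship with the
classical and quantum minimum mean square errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The supremum of the Weiss-Weinstein bounds over all test points and all
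parameter-dependent weights is studied, for an arbitrary set of exponents.
For the usual exponent $1/2$, it is obtained in closed form in every model with
a fixed support. It equals the minimum mean square error (MMSE) of a
\emph{quantum} observer who receives the square root of the likelihood as a
pure state. For Gaussian models with a polynomial or trigonometric mean, the
cases in which the supremum reaches the classical MMSE for every estimand are
completely classified by the codimension of the signal set. In codimension
zero, every exponent except $1/2$ does so. In codimension one, infinitely many
exponents are necessary and sufficient. In higher codimension no choice
suffices, and the loss can exceed any number of decibels. For a single tone
observed on $N$ samples, the best bound with exponent $1/2$ places the
threshold at a total signal to noise ratio of $3\ln N$, which is 3 dB below
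the true value $6\ln N$. Combining exponents recovers the true value.
\end{abstract}

\section{Introduction}

The minimum mean square error (MMSE) of a non-linear estimation problem is
rarely available in closed form, and Bayesian lower bounds are used in its
place. One of their main uses is to locate the threshold, that is, the signal
to noise ratio (SNR) below which outliers dominate the error \cite{VTB}.

Within the Weiss-Weinstein family, tightness has been sought in three ways.
Finite test points were introduced in the Bobrovsky-Zakai bound (BZB)
\cite{BZ}, and several of them can be combined \cite{WW88,RM}. An exponent $s$
was introduced in the Weiss-Weinstein bound (WWB) \cite{WW85}, and it is
usually set to $1/2$ \cite{VTB}. A weight was introduced in the Bayesian
Cram\'er-Rao bound (BCRB) by Bobrovsky, Mayer-Wolf and Zakai \cite{BMZ}.
Chaumette, Renaux and El Korso \cite{CRK} brought weights and exponents
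together in their modified WWB and BZB. When the weight depends on the
parameter only, these bounds remain tractable: in a Gaussian model, every
integral over the data is explicit. The weights tried in \cite{CRK} did not
move the predicted threshold. This raises a basic question. If test points,
exponents and weights are all chosen as well as possible, which bound is
obtained, and is it the MMSE?

It is known that the covariance inequality reaches the MMSE when the
bound-generating function may depend arbitrarily on the data \cite{WW88}. The
usual bounds have been described as relaxations of this optimum \cite{RFLRN}
and as projections \cite{TT}. These descriptions do not say what the tractable
functions achieve by themselves. The optimal weight is known for the
small-error bounds \cite{Tsang}. Non-local scores \cite{SS} and posterior
inner products \cite{BFOC} have been proposed to gain tightness. Merhav
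\cite{Merhav} observed that the WWB with one test point misplaces the threshold
in wideband delay estimation. To our knowledge, the supremum of the large-error
bounds has not been determined.

The present paper studies this supremum. Its main contribution is a complete
classification, for Gaussian models with a polynomial or trigonometric mean, of
the cases in which the supremum equals the MMSE for every estimand
(Proposition 2). The answer depends only on the set of exponents and on the
codimension of the signal set. It depends neither on the prior density nor on
the SNR. When the answer is negative, no universal limit on the loss exists
(Proposition 3).

The usual exponent $1/2$ turns out to be exceptional. It is the only one that
fails in linear models. We compute the corresponding supremum in closed form,
without any smoothness assumption, and identify it with Personick's quantum
MMSE \cite{Personick} (Proposition 1). Thus every WWB with exponent $1/2$ also
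holds for an observer who is more powerful than the actual one, and this
accounts for all of the loss of the best such bound. This differs from the work
of Lu and Tsang \cite{LT}, who construct operator analogues of the WWB for
quantum problems.

The results are applied to the example of \cite{CRK}, a single tone with a
uniform prior. No choice of test points and weights brings the exponent $1/2$
closer than 3 dB to the true threshold for long records, whereas a combination
of exponents removes this gap (Proposition 4).

\section{The tightest bound of the weighted Weiss-Weinstein class}

Vectors are written in bold, and $1_{A}$ is the indicator of a set $A$.
Subscripts on $E[\cdot]$ indicate the distribution; no subscript means the
joint one. The tensor of $k$-th derivatives of a function $F$ is $\nabla^{k}F$.
The abbreviation ``a.e.'' stands for ``almost every'' or ``almost everywhere''.

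\subsection{Definitions and assumptions}

The parameter $\bth\in\R^{P}$ has a Lebesgue density $p(\bth)$. The
observation $\bx\in\R^{D}$ has a conditional density $p(\bx|\bth)$ with respect
to a $\sigma$-finite measure, written $d\bx$. We denote by $\LL$ the Hilbert
space of real functions $u(\bx,\bth)$ with $E[u^{2}]<\infty$, and we set
\[
L(\bx;\bth',\bth)=p(\bx,\bth')/p(\bx,\bth).
\]
A non-empty set of exponents $J\subset\,]0,1]$ is given. We assume that:
\begin{itemize}
\item \textbf{A1)} the set where $p(\bx,\bth)>0$ is a product $\SX\times\ST$;
\item \textbf{A2)} the real function $g(\bth)$ to be estimated satisfies
$E[g^{2}]<\infty$;
\item \textbf{A3)} $E_{\bx|\bth}[L(\bx;\bth',\bth)^{2\sigma}]<\infty$ for all
$\bth,\bth'\in\ST$, $s\in J$ and $\sigma\in\{s,1-s\}$.
\end{itemize}
Assumption A3 always holds for $J=\{1/2\}$. We write
$\hat g(\bx)=E_{\bth|\bx}[g]$ and $\MMSE(g)=E[(g-\hat g)^{2}]$.

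The \emph{Gaussian model} with parameterized mean is
\begin{equation}
\bx=\mm(\bth)+\bz,\qquad \bz\sim\mathcal{N}(\mathbf{0},\mathbf{I}_{D})
\text{ independent of }\bth. \label{gauss}
\end{equation}
It satisfies A1 and A3 for every $J$. Complex data and any known non-singular
noise covariance reduce to this form, with $\mathbb{C}$ identified with
$\R^{2}$.

\subsection{Background on weighted Weiss-Weinstein bounds}

Let $\bh\in\R^{P}$ and $s\in J$. Let $q(\bth)$ be a measurable weight that
vanishes unless both $\bth$ and $\bth-\bh$ belong to $\ST$. The modified WWB of
\cite{CRK} is generated by
\begin{equation}
\psi_{q}^{\bh,s}(\bx,\bth)=q(\bth+\bh)L(\bx;\bth+\bh,\bth)^{s}
-q(\bth)L(\bx;\bth-\bh,\bth)^{1-s}. \label{psi}
\end{equation}
The value $s=1$ gives the modified BZB. We call $q$ \emph{admissible} if each
of the two terms in (\ref{psi}) belongs to $\LL$. Using several test points
amounts to adding such functions. The tightest bound of the class is therefore
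\begin{equation}
\WW_{J}(g)=\sup_{\psi}\frac{E[g\psi]^{2}}{E[\psi^{2}]}, \label{sup}
\end{equation}
where $\psi$ ranges over the non-zero finite sums
$\sum_{i}\psi_{q_{i}}^{\bh_{i},s_{i}}$ with $s_{i}\in J$ and $q_{i}$
admissible. Equivalently, $\WW_{J}(g)$ is the squared norm of the projection of
$g$ on the closure $\mathcal{V}_{J}$ in $\LL$ of the space of these sums. We
write $\WW_{1/2}$ when $J=\{1/2\}$.

For $J=\,]0,1]$, (\ref{sup}) dominates the BZB, the Reuven-Messer bound and the
WWB with any number of test points. It also dominates every bound generated by
a mean square limit of such sums. Under the usual regularity conditions, this
includes the BCRB and its weighted forms with a weight $q(\bth)$. Weights that
depend on $\bx$, which \cite{CRK} also allows, are not considered here.

\subsection{Dual form of the tightest bound}

For $u\in\LL$, we choose a representative with $E_{\bx|\bth}[u^{2}]<\infty$ for
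all $\bth\in\ST$, and define
\[
\Delta_{s}(\bth,\bth')=\int\big(u(\bx,\bth')-u(\bx,\bth)\big)\,
p(\bx,\bth)^{s}p(\bx,\bth')^{1-s}\,d\bx .
\]
We call $u$ a \emph{pseudo-estimator} if, for all $s\in J$ and
$\bh\in\R^{P}$,
\begin{equation}
\Delta_{s}(\bth,\bth-\bh)=0\quad\text{for a.e. }\bth\in\ST\cap(\ST+\bh).
\label{pseudo}
\end{equation}
Like Barankin's locally best estimators \cite{Barankin}, a pseudo-estimator may
depend on the true parameter. Every ordinary estimator in $\LL$ is a
pseudo-estimator.

\smallskip\noindent\textbf{Lemma 1}: The pseudo-estimators form the orthogonal
complement of $\mathcal{V}_{J}$. Consequently,
\begin{equation}
\WW_{J}(g)=\min_{u\text{ pseudo-estimator}}E[(u-g)^{2}]\leq\MMSE(g),
\label{dual}
\end{equation}
with equality if and only if $g-\hat g\in\mathcal{V}_{J}$.

\smallskip\noindent\textit{Proof:} A translation of $\bth$ in the first term of
(\ref{psi}) gives
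$E[u\psi_{q}^{\bh,s}]=\int q(\bth)\Delta_{s}(\bth,\bth-\bh)d\bth$. Hence
(\ref{pseudo}) implies orthogonality. By A3, admissibility of $q$ reads
$\int q^{2}w\,d\bth<\infty$ for a finite function $w\geq0$. For the converse,
take $q$ equal to the sign of $\Delta_{s}(\bth,\bth-\bh)$ on the set
$\{\|\bth\|\leq k,\ w\leq k\}$ and zero elsewhere, for $k=1,2,\ldots$ The rest
is the projection theorem. \hfill$\blacksquare$

\smallskip
In the Gaussian model, condition (\ref{pseudo}) has a geometric form. Set
\[
U_{\bth}(\bet)=E_{\bz}[u(\bet+\bz,\bth)].
\]
This is an entire function of $\bet$. It determines $u(\cdot,\bth)$ a.e., by
uniqueness of the Laplace transform. The product
$p(\bx,\bth)^{s}p(\bx,\bth')^{1-s}$ is a positive multiple of the Gaussian
density with mean $s\mm(\bth)+(1-s)\mm(\bth')$. Thus $\Delta_{s}(\bth,\bth')=0$
means that
\begin{equation}
U_{\bth}(\bet)=U_{\bth'}(\bet)\quad\text{at}\quad
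\bet=s\,\mm(\bth)+(1-s)\,\mm(\bth'). \label{chord}
\end{equation}
By Fubini's theorem, a pseudo-estimator satisfies (\ref{chord}) for a.e. pair
$(\bth,\bth')\in\ST^{2}$. If $J$ is infinite, we may apply (\ref{chord}) to a
countably infinite subset of $J$, and analyticity extends it to every real $s$.
In particular, $\WW_{J}=\WW_{]0,1]}$ for every infinite $J$.

\section{The exponent 1/2 and its relationship with the Personick bound}

\subsection{Case of a general model}

Let $G$ be the integral operator on $L^{2}(\ST,d\bth)$ with kernel
\[
G(\bth,\bth')=\sqrt{p(\bth)p(\bth')}\int\sqrt{p(\bx|\bth)p(\bx|\bth')}\,d\bx .
\]
It is positive semi-definite with unit trace. In the Gaussian model, the
integral equals $\exp(-\|\mm(\bth)-\mm(\bth')\|^{2}/8)$.

\smallskip\noindent\textbf{Proposition 1}: If:
\begin{itemize}
\item A1 and A2 hold,
\item $(f_{k})$ is a real orthonormal basis of $L^{2}(\ST,d\bth)$ with
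$Gf_{k}=\lambda_{k}f_{k}$, zero eigenvalues included,
\end{itemize}
then, with $g_{kl}=\int gf_{k}f_{l}\,d\bth$,
\begin{subequations}
\begin{align}
\WW_{1/2}(g)&=\frac12\sum_{k,l:\ \lambda_{k}+\lambda_{l}>0}
\frac{(\lambda_{k}-\lambda_{l})^{2}}{\lambda_{k}+\lambda_{l}}\,g_{kl}^{2}
\label{closed}\\
&=\inf_{T}\;E_{\bth}\Big[\big\|(T-g(\bth))\sqrt{p(\cdot|\bth)}\,\big\|^{2}\Big],
\label{personick}
\end{align}
\end{subequations}
where $T$ ranges over the bounded self-adjoint operators on $L^{2}(\SX,d\bx)$.

\smallskip\noindent\textit{Proof:} see Appendix \ref{A:half}.

\smallskip\noindent Note that:
\begin{itemize}
\item the search over test points and weights is replaced by one
diagonalization. Every partial sum of (\ref{closed}) is a lower bound on the
MMSE.
\item (\ref{personick}) is Personick's expression \cite{Personick,Helstrom} for
the smallest mean square error of a quantum measurement of the pure state
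$\sqrt{p(\cdot|\bth)}$. Restricting $T$ to multiplication by a function of
$\bx$ gives the classical MMSE.
\item (\ref{closed}) is one quarter of the quantum Fisher information of $G$
for the generator $g$ \cite{BC}. In finite dimension, the equality of
(\ref{closed}) and (\ref{personick}) is a form of the convex roof theorem of
\cite{TP,Yu}. The new statement is that both equal the supremum (\ref{sup}).
The proof given here does not use these results.
\end{itemize}

\subsection{Case of the Gaussian model}

\noindent\textbf{Corollary 1}: In the model (\ref{gauss}),
$\WW_{1/2}(g)=\MMSE(g)$ if and only if $\hat g$ is an affine function of $\bx$.

\smallskip\noindent\textit{Proof:} see Appendix \ref{A:half}.

\smallskip
In particular, the inequality is strict whenever $g$ is bounded and $\hat g$ is
not constant.

\section{Attainment of the MMSE in the Gaussian model}

\subsection{A complete classification}

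We call $\mm$ \emph{algebraic} if, for some $0\leq j\leq P$, its components are
polynomials in $\theta_{1},\ldots,\theta_{j}$ and in $\cos2\pi\theta_{i}$,
$\sin2\pi\theta_{i}$, $i>j$. Let $d$ be the dimension of the affine hull of
$\mm(\R^{P})$, and let $r$ be the maximal rank of the Jacobian matrix of $\mm$.
The \emph{codimension} of the signal set is
\[
\kappa=d-r .
\]

\noindent\textbf{Proposition 2}: If, in the model (\ref{gauss}):
\begin{itemize}
\item $\mm$ is algebraic and not constant,
\item $\ST$ is an open set,
\end{itemize}
then $\WW_{J}(g)=\MMSE(g)$ holds for every $g$ satisfying A2 if and only if
\begin{equation}
\big(\kappa=0\text{ and }J\neq\{1/2\}\big)\quad\text{or}\quad
\big(\kappa=1\text{ and }J\text{ is infinite}\big). \label{class}
\end{equation}
In all other cases, and in particular whenever $\kappa\geq2$, one has
$\WW_{J}(g)<\MMSE(g)$ for the indicator $g$ of some box.

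\smallskip\noindent\textit{Proof:} see Appendices \ref{A:zero}, \ref{A:one} and
\ref{A:nec}.

\smallskip\noindent Note that:
\begin{itemize}
\item the prior density need not be continuous, and its support may be bounded
or disconnected.
\item a linear model has $\kappa=0$. Whatever the prior density on $\ST$, the
weighted BZB then approaches the MMSE as test points are added, and so does the
weighted WWB with any fixed $s\neq1/2$. By Corollary 1, the map
$s\mapsto\WW_{\{s\}}(g)$ is discontinuous at $1/2$ unless $\hat g$ is affine.
\item carrier phase estimation, where the signal set is a circle, has
$\kappa=1$. A non-planar curve has $\kappa\geq2$.
\item the proof that (\ref{class}) is sufficient only requires $\mm$ to be real
analytic.
\end{itemize}

\subsection{Size of the gap}

When $\kappa\geq2$, one may still hope for tightness up to a constant factor and
a fixed loss in SNR. This fails even for a scalar parameter.

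\smallskip\noindent\textbf{Proposition 3}: Let $\theta$ be uniform on $]0,1[$
and $g(\theta)=\cos2\pi\theta$, whose prior variance is $1/2$. For all
$\delta>0$ and $K\geq1$, there are finitely many amplitudes $a_{n}>0$ such that,
with $\mm(\theta)=(a_{n}e^{2\pi in\theta})_{n\geq1}$:
\begin{itemize}
\item $\WW_{]0,1]}(g)\leq\delta$ in the model $\bx=\mm(\theta)+\bz$,
\item $\MMSE(g)\geq1/2-\delta$ in the model $\bx=\sqrt{K}\,\mm(\theta)+\bz$.
\end{itemize}

\noindent\textit{Proof:} see Appendix \ref{A:gap}.

\section{Application to single tone estimation with uniform prior}

As in \cite{CRK}, the samples $\alpha e^{2\pi in\theta}$, $0\leq n\leq N-1$,
are observed in white circular Gaussian noise of variance $\sigma_{\mathbf n}^{2}$.
The amplitude $\alpha\neq0$ is known, $\rho=|\alpha|^{2}/\sigma_{\mathbf n}^{2}$,
and $g(\theta)=\theta$. The prior is uniform on $]0,\ell[$, with $0<\ell\leq1$.
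The sample $n=0$ carries no information, so the model is (\ref{gauss}) with
\begin{equation}
\mm(\theta)=\sqrt{2\rho}\,\big(e^{2\pi in\theta}\big)_{1\leq n\leq N-1}.
\label{tone}
\end{equation}
The total SNR is $\En=(N-1)\rho$, and the codimension is $\kappa=2N-3$.

\subsection{The tightest bounds at a fixed SNR}

For $\ell=1$, $G$ is the periodic convolution by
\begin{equation}
B(h)=\exp\Big(-\frac{\rho}{2}\sum_{n=1}^{N-1}(1-\cos2\pi nh)\Big)
=\sum_{k\in\mathbb{Z}}\lambda_{k}e^{2\pi ikh}. \label{B}
\end{equation}
The sum (\ref{closed}) depends only on the eigenspaces of $G$. It may therefore
be evaluated in the complex Fourier basis, with $|g_{kl}|^{2}$ in place of
$g_{kl}^{2}$. This gives
\[
\WW_{1/2}(\theta)=\frac{1}{8\pi^{2}}\sum_{k\neq l}
\frac{(\lambda_{k}-\lambda_{l})^{2}}{(\lambda_{k}+\lambda_{l})(k-l)^{2}}
\qquad(\ell=1).
\]
At $\rho=0$ this is the prior variance $1/12$. For the whole class, the
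conclusion of Proposition 2 already holds for the frequency itself.

\smallskip\noindent\textbf{Corollary 2}: For all $\rho>0$ and $0<\ell\leq1$,
one has $\WW_{]0,1]}(\theta)=\MMSE(\theta)$ if $N=2$, and
$\WW_{]0,1]}(\theta)<\MMSE(\theta)$ if $N\geq3$.

\smallskip\noindent\textit{Proof:} see Appendix \ref{A:nec}.

\subsection{The thresholds}

We now take $\ell<1$. This prevents confusion between the two ends of the prior
interval, which carry the same signal when $\ell=1$.

\smallskip\noindent\textbf{Proposition 4}: If $0<\ell<1$ and $\gamma>0$ are
fixed, $\En=\gamma\ln N$ and $N\rightarrow\infty$, then
\begin{equation}
\WW_{1/2}(\theta)=
\begin{cases}
N^{-\gamma/2+o(1)}, & 0<\gamma\leq2,\\
N^{1-\gamma+o(1)}, & 2\leq\gamma\leq3,\\
N^{-2+o(1)}, & \gamma\geq3,
\end{cases} \label{thr1}
\end{equation}
whereas, for every infinite set $J$,
\begin{subequations}
\begin{align}
&\MMSE(\theta)\geq\WW_{J}(\theta)\geq N^{-\gamma/3+o(1)}, && 0<\gamma\leq6,
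\label{thr2}\\
&\MMSE(\theta)=N^{-2+o(1)},\quad\WW_{J}(\theta)=N^{-2+o(1)}, && \gamma\geq6.
\label{thr3}
\end{align}
\end{subequations}

\noindent\textit{Proof:} see Appendix \ref{A:thr}.

\subsection{Comparisons and analysis}

On this scale the Cram\'er-Rao bound is $N^{-2+o(1)}$. The threshold of a bound
is the value of $\gamma$ below which it exceeds this order. The MMSE has its
threshold at $\gamma=6$, in agreement with the classical analysis of anomalous
errors in \cite[Ch.~8]{WJ} and \cite{Merhav}.

One distant test point with $s=1/2$ gives a bound of order $e^{-\En}$, and hence
the value $\gamma=2$. By (\ref{thr1}), all test points and all weights together
raise this value to $\gamma=3$ and no further. The remaining gap is
$10\log_{10}2\approx3.01$ dB. At $\gamma=3$, every such bound underestimates the
MMSE by a factor of at least $N^{1-o(1)}$.

By (\ref{thr2}) and (\ref{thr3}), the whole class has the correct threshold,
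although it never equals the MMSE for $N\geq3$. The function that achieves this
is explicit; see (\ref{psif}). It replaces $\sqrt{L}$ by $\min(1,L)$, whose mean
is twice the binary error probability used in Ziv-Zakai bounds \cite{ZZ}, and it
sums over all distant test points. Its analysis is a second moment argument of
the kind used by de Caen \cite{deCaen}.

\section{Conclusion}

The tightest weighted WWB with exponent $1/2$ has been shown to be a quantum
MMSE and has been obtained in closed form. For algebraic Gaussian models, the
codimension of the signal set decides which sets of exponents reach the
classical MMSE. For a single tone, the exponent $1/2$ costs exactly 3 dB in the
threshold as $N\to\infty$, and this cost disappears when exponents are combined.
The attainment results concern a supremum and give no rate in the number of test
points. That rate remains open, as do the single tone threshold of a finite set
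$J\neq\{1/2\}$ and the classification of non-algebraic models.

\section{Appendix}

\subsection{Case of the exponent 1/2\label{A:half}}

\noindent\textbf{Step 1: operator form of the constraint.}
By A1, the map $u\mapsto u(\bx,\bth)\sqrt{p(\bx,\bth)}$ is an isometry from
$\LL$ onto $L^{2}(\SX\times\ST)$. We identify the latter with the space of
Hilbert-Schmidt operators from $L^{2}(\ST)$ to $L^{2}(\SX)$. Let $\Phi$, $W$ and
$V$ be the operators that correspond to $1$, $g$ and $u$. Then
$G=\Phi^{\ast}\Phi$ and $E[(u-g)^{2}]=\|W-V\|^{2}$.

Put $\varphi_{\bth}=\sqrt{p(\cdot,\bth)}$ and
$v_{\bth}=u(\cdot,\bth)\varphi_{\bth}$, both extended by zero outside $\ST$.
Then
\[
\Delta_{1/2}(\bth,\bth')=\langle\varphi_{\bth},v_{\bth'}\rangle
-\langle v_{\bth},\varphi_{\bth'}\rangle
\]
is the kernel of $\Phi^{\ast}V-V^{\ast}\Phi$. Translations are continuous in
$L^{2}$, so $\bh\mapsto\Delta_{1/2}(\cdot,\cdot-\bh)$ is continuous with values
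in $L^{1}$. Hence (\ref{pseudo}) holds for every $\bh$ as soon as it holds for
a.e. $\bh$. Therefore $u$ is a pseudo-estimator if and only if $\Phi^{\ast}V$ is
self-adjoint. This is the case for $V=T\Phi$ with $T$ bounded and self-adjoint,
and $\|W-T\Phi\|^{2}$ is the expectation in (\ref{personick}). By Lemma 1,
$\WW_{1/2}(g)$ is at most (\ref{personick}).

\smallskip\noindent\textbf{Step 2: lower bound.}
For $\lambda_{k}>0$, the functions $e_{k}=\Phi f_{k}/\sqrt{\lambda_{k}}$ form an
orthonormal basis of the closure of the range of $\Phi$. Since
$W^{\ast}e=g\,\Phi^{\ast}e$ for every $e$, this closure contains the range of
$W$. Moreover $W^{\ast}e_{k}=\sqrt{\lambda_{k}}\,gf_{k}$. Thus $g_{kl}$ is well
defined when $\lambda_{k}+\lambda_{l}>0$.

For an operator $Y$, write $Y_{kl}=\langle e_{k},Yf_{l}\rangle$ if
$\lambda_{k}>0$, and $Y_{kl}=0$ otherwise. Then
$W_{kl}=\sqrt{\lambda_{k}}\,g_{kl}$. The constraint of Step 1 reads
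$\sqrt{\lambda_{k}}V_{kl}=\sqrt{\lambda_{l}}V_{lk}$, so $Y=W-V$ satisfies
\[
\sqrt{\lambda_{k}}\,Y_{kl}-\sqrt{\lambda_{l}}\,Y_{lk}
=(\lambda_{k}-\lambda_{l})g_{kl}.
\]
The Cauchy-Schwarz inequality gives
$Y_{kl}^{2}+Y_{lk}^{2}\geq(\lambda_{k}-\lambda_{l})^{2}g_{kl}^{2}/
(\lambda_{k}+\lambda_{l})$. Summing over unordered pairs shows that
$\WW_{1/2}(g)$ is at least (\ref{closed}).

\smallskip\noindent\textbf{Step 3: upper bound.}
Let $T_{n}$ be the finite rank self-adjoint operator with entries
$2\sqrt{\lambda_{k}\lambda_{l}}\,g_{kl}/(\lambda_{k}+\lambda_{l})$ on the first
$n$ vectors $e_{k}$. The non-zero entries of $T_{n}\Phi$ are
\[
V^{\circ}_{kl}=\frac{2\lambda_{l}}{\lambda_{k}+\lambda_{l}}\,W_{kl}.
\]
These numbers vanish when $\lambda_{l}=0$ and are bounded by $2|W_{kl}|$. Hence
$T_{n}\Phi$ converges in Hilbert-Schmidt norm to the operator $V^{\circ}$ having
all these entries, and
\[
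\|W-V^{\circ}\|^{2}=\sum_{k:\lambda_{k}>0}\ \sum_{l}\lambda_{k}
\frac{(\lambda_{k}-\lambda_{l})^{2}}{(\lambda_{k}+\lambda_{l})^{2}}\,g_{kl}^{2}.
\]
After symmetrization in $k$ and $l$, this is (\ref{closed}). Thus
(\ref{personick}) is at most (\ref{closed}), which proves Proposition 1.
\hfill$\blacksquare$

\smallskip\noindent\textbf{Step 4: proof of Corollary 1.}
Let $\hat V$ correspond to $u=\hat g$, and let $Y=W-\hat V$. Let $\mathcal{M}$
be the closure of the space of operators $T\Phi$. It contains $\hat V$, as one
sees by taking for $T$ the multiplication by a truncation of $\hat g$. By
(\ref{personick}), $\WW_{1/2}(g)$ is the squared distance from $W$ to
$\mathcal{M}$. It equals $\MMSE(g)=\|Y\|^{2}$ if and only if $Y$ is orthogonal
to $\mathcal{M}$. This means that $\mathrm{tr}(T\Phi Y^{\ast})=0$ for all
self-adjoint $T$, that is, $\Phi Y^{\ast}+Y\Phi^{\ast}=0$.

With $\bar{\bx}=(\bx+\bx')/2$, the Gaussian model satisfies
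$\sqrt{p(\bx,\bth)p(\bx',\bth)}=e^{-\|\bx-\bx'\|^{2}/8}p(\bar{\bx},\bth)$. The
kernel of $\Phi Y^{\ast}+Y\Phi^{\ast}$ is therefore
\[
e^{-\|\bx-\bx'\|^{2}/8}\,p(\bar{\bx})\,
\big(2\hat g(\bar{\bx})-\hat g(\bx)-\hat g(\bx')\big).
\]
Since $\hat g$ is continuous, this kernel vanishes if and only if $\hat g$ is
affine. \hfill$\blacksquare$

\subsection{Case of codimension zero\label{A:zero}}

Throughout the proof of Proposition 2 we may assume that $D=d$. Indeed, the
components of $\bx$ orthogonal to the affine hull of the signal set enter
neither $L$ nor $\hat g$. We use repeatedly that a non-zero real analytic
function on a Euclidean space vanishes only on a null set. In particular, the
Jacobian matrix of $\mm$ has rank $r$ a.e., and $\mm(\ST)$ lies in no
hyperplane.

To prove that (\ref{class}) is sufficient, we show that for every
pseudo-estimator the function $U_{\bth}$ is the same for a.e. $\bth$. Then $u$
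depends on $\bx$ only, and (\ref{dual}) is an equality.

Let $\kappa=0$ and $s\in J\setminus\{1/2\}$. We only use that (\ref{chord})
holds for a.e. pair. Exchanging $\bth$ and $\bth'$ if necessary, we may assume
$s>1/2$. Set $\beta=(1-s)/s\in[0,1[$.

\smallskip\noindent\textbf{Step 1: a contraction.}
By the submersion theorem, some open subset of $\ST$ has coordinates
$(\by,\bt)$ in which $\mm=\by$. Here $\|\by-\by_{0}\|<2\delta$, and $\bt$ ranges
over a ball of $\R^{P-d}$, or is absent if $P=d$. Write $U_{\by,\bt}$ for
$U_{\bth}$. The linear change of variables $\by=\bet-\beta\bv$,
$\by'=\bet+\bv$ is invertible, and $s\by+(1-s)\by'=\bet$. Hence (\ref{chord})
gives, for $k=1$,
\begin{equation}
U_{\bet+\bv,\bt'}(\bet)=U_{\bet+(-\beta)^{k}\bv,\bt}(\bet) \label{iter}
\end{equation}
for a.e. $(\bet,\bv,\bt,\bt')$ with $\|\bet-\by_{0}\|<\delta$ and
$\|\bv\|<\delta$. If $\beta>0$, the map $\bv\mapsto-\beta\bv$ sends the ball
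into itself, and the preimage of a null set is null. By induction and Fubini's
theorem, (\ref{iter}) holds a.e. for every $k\geq1$. If $\beta=0$, this is
immediate.

\smallskip\noindent\textbf{Step 2: passage to the limit.}
Set $b(\by,\bt)=U_{\by,\bt}(\by)$. With $\by=\bet+\varepsilon\bv$,
\[
U_{\bet+\varepsilon\bv,\bt}(\bet)-b(\bet,\bt)
=\big[U_{\by,\bt}(\by-\varepsilon\bv)-U_{\by,\bt}(\by)\big]
+\big[b(\bet+\varepsilon\bv,\bt)-b(\bet,\bt)\big].
\]
As $\varepsilon\to0$, the first bracket tends to zero for every
$(\by,\bv,\bt)$, and hence in measure. The substitution
$\by=\bet+\varepsilon\bv$ preserves measure. The second bracket tends to zero in
measure by continuity of translations. Letting $k\to\infty$ in (\ref{iter}), we
obtain $U_{\bet+\bv,\bt'}(\bet)=b(\bet,\bt)$ a.e.

Fix a value of $\bt$ for which this holds for a.e. $(\bet,\bv,\bt')$. For a.e.
$(\by',\bt')$ with $\|\by'-\by_{0}\|<\delta/2$, the entire function
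$U_{\by',\bt'}$ agrees with $b(\cdot,\bt)$ a.e. on the ball
$\|\bet-\by_{0}\|<\delta/2$. Thus there are an entire function $F$ and a
non-empty open set $O\subset\ST$, with $\mm(O)$ open, such that $U_{\bth}=F$
for a.e. $\bth\in O$.

\smallskip\noindent\textbf{Step 3: extension to the whole support.}
For a.e. $\bth'\in\ST$, relation (\ref{chord}) with $\bth\in O$ and continuity
show that $U_{\bth'}-F$ vanishes on the open set $s\,\mm(O)+(1-s)\mm(\bth')$.
Hence $U_{\bth'}=F$. \hfill$\blacksquare$

\subsection{Case of codimension one\label{A:one}}

Let $\kappa=1$ and let $J$ be infinite. For a.e. pair, (\ref{chord}) holds for
all real $s$. Differentiating $k$ times at $s=0$ gives
\begin{equation}
\big\langle\nabla^{k}(U_{\bth}-U_{\bth'})(\mm(\bth')),\,
(\mm(\bth)-\mm(\bth'))^{\otimes k}\big\rangle=0,\qquad k\geq0. \label{dir}
\end{equation}
We prove by induction on $k$ that
\begin{equation}
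\nabla^{k}(U_{\bth}-U_{\bth'})(\mm(\bth'))=0\quad\text{for a.e. }(\bth,\bth').
\label{jet}
\end{equation}
For $k=0$, this is (\ref{dir}). Assume (\ref{jet}) at order $k-1$. For a.e.
$(\bth,\bth')$, both $\nabla^{k-1}U_{\bth}(\mm(\bth''))$ and
$\nabla^{k-1}U_{\bth'}(\mm(\bth''))$ equal
$\nabla^{k-1}U_{\bth''}(\mm(\bth''))$ for a.e. $\bth''$. The smooth function
\[
\bth''\mapsto\nabla^{k-1}(U_{\bth}-U_{\bth'})(\mm(\bth''))
\]
therefore vanishes on the whole open set $\ST$. Differentiate it at
$\bth''=\bth'$. This shows that the symmetric tensor in (\ref{jet}) vanishes as
soon as one of its arguments lies in the range of the Jacobian matrix of $\mm$
at $\bth'$.

For a.e. $\bth'$ this range is a hyperplane, with unit normal $\mathbf{n}$. The
tensor is then $c\,\mathbf{n}^{\otimes k}$ for some real $c$, and (\ref{dir})
becomes
\[
c\,\langle\mathbf{n},\mm(\bth)-\mm(\bth')\rangle^{k}=0 .
\]
For fixed $\bth'$, the inner product is an analytic function of $\bth$. It is
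not identically zero, because the signal set lies in no hyperplane. Hence $c=0$
for a.e. pair, which completes the induction.

For a.e. pair, all derivatives of the entire function $U_{\bth}-U_{\bth'}$
vanish at one point. Thus $U_{\bth}=U_{\bth'}$. \hfill$\blacksquare$

\subsection{Cases where the MMSE is not attained\label{A:nec}}

Let $g_{1},g_{2},\ldots$ be the indicators of the bounded boxes with rational
vertices. For a polynomial $\Pi$ on $\R^{d}$, let $\Pi(\partial)$ be the
corresponding differential operator in $\bx$. Assume that (\ref{class}) fails
and that $\WW_{J}(g_{j})=\MMSE(g_{j})$ for all $j$. We first show that
\begin{equation}
\Pi(\partial)\hat g_{j}=0\quad\text{for all }j,\text{ for some polynomial }
\Pi\neq0, \label{pde}
\end{equation}
and then that this is impossible. If $J=\{1/2\}$, Corollary 1 gives (\ref{pde})
with $\Pi(\bv)=v_{1}^{2}$. Steps 1 and 2 treat the other cases.

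\smallskip\noindent\textbf{Step 1: a polynomial that vanishes on the chords.}
For each $\bth$ there is a polynomial $\Pi_{\bth}\neq0$ such that
\begin{equation}
\Pi_{\bth}\big(\sigma(\mm(\bth')-\mm(\bth))\big)=0\quad
\text{for all }\bth'\text{ and all }\sigma\in J\cup(1-J). \label{van}
\end{equation}
Indeed, the components of $\mm$ become rational functions when
$\tan\pi\theta_{i}$ is used as a variable for each periodic coordinate. In
characteristic zero, the transcendence degree of a family of rational functions
is the generic rank of its Jacobian matrix \cite[Ch.~VIII, \S5]{Lang}. The
components of $\mm$ thus generate a field of transcendence degree $r$ over $\R$.

If $\kappa\geq2$, treat $\sigma$ as one more variable. The $d$ components of
$\sigma(\mm(\bth')-\mm(\bth))$ lie in a field of transcendence degree $r+1<d$.
They are algebraically dependent, which gives (\ref{van}). If $\kappa=1$ and
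$J$ is finite, choose $\Pi_{0}\neq0$ with $\Pi_{0}\circ\mm=0$, and set
\[
\Pi_{\bth}(\bv)=\prod_{\sigma\in(J\cup(1-J))\setminus\{0\}}
\Pi_{0}\big(\mm(\bth)+\bv/\sigma\big).
\]
In both cases $\Pi_{\bth}(\mathbf{0})=0$.

\smallskip\noindent\textbf{Step 2: a differential equation for the posterior
mean.}
As a function of $\bx$, $L(\bx;\bth',\bth)^{\sigma}$ is a multiple of
$\exp\langle\sigma(\mm(\bth')-\mm(\bth)),\bx\rangle$. By (\ref{van}),
$\Pi_{\bth}(\partial)\psi(\cdot,\bth)=0$ for every finite sum $\psi$ of
functions (\ref{psi}).

Suppose that $\WW_{J}(g)=\MMSE(g)$. By Lemma 1, $g-\hat g$ is a limit in $\LL$
of such sums. Along a subsequence, the convergence holds in
$L^{2}(p(\bx|\bth)d\bx)$ for a.e. $\bth$, and hence in the sense of
distributions in $\bx$. Since $\Pi_{\bth}(\partial)$ annihilates constants,
\begin{equation}
\Pi_{\bth}(\partial)\hat g=0\quad\text{for a.e. }\bth\in\ST. \label{pde2}
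\end{equation}
No measurability of $\bth\mapsto\Pi_{\bth}$ is needed here. Choosing one $\bth$
at which (\ref{pde2}) holds for all $g_{j}$ gives (\ref{pde}).

\smallskip\noindent\textbf{Step 3: contradiction.}
Set $d\nu=e^{-\|\mm(\bth)\|^{2}/2}p(\bth)d\bth$ and
$Z(\bx)=\int e^{\langle\bx,\mm(\bth)\rangle}d\nu$. The function $Z$ is smooth
and positive, and
\[
\hat g_{j}(\bx)=\int g_{j}(\bth)\,
\frac{e^{\langle\bx,\mm(\bth)\rangle}}{Z(\bx)}\,d\nu .
\]
Differentiate under the integral, divide by the $\nu$-measure of the box, and
let the box shrink to a point $\bth_{\ast}\in\ST$. Then (\ref{pde}) gives
$\Pi(\partial)\big[e^{\langle\bx,\mm(\bth_{\ast})\rangle}/Z(\bx)\big]=0$.

Choose $d+1$ affinely independent points $\mm(\bth_{i})$ with $\bth_{i}\in\ST$,
and let $\mm_{0}$ be their barycenter. For some $\delta>0$,
$\max_{i}\langle\bx,\mm(\bth_{i})-\mm_{0}\rangle\geq2\delta\|\bx\|$ for all
$\bx$. Integration over small neighborhoods of the $\bth_{i}$ gives
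$Z(\bx)\geq c\,e^{\langle\bx,\mm_{0}\rangle+\delta\|\bx\|}$ with $c>0$. Hence
$f(\bx)=e^{\langle\bx,\mm_{0}\rangle}/Z(\bx)$ is positive and integrable, and
\[
\Pi\big(\partial+\mm(\bth_{\ast})-\mm_{0}\big)f=0 .
\]
The Fourier transform of $f$ is continuous and non-zero near the origin.
Therefore $\Pi(i\boldsymbol{\xi}+\mm(\bth_{\ast})-\mm_{0})=0$ for all small real
$\boldsymbol{\xi}$, which forces $\Pi=0$. This contradiction completes the proof
of Proposition 2. \hfill$\blacksquare$

\smallskip\noindent\textbf{Step 4: proof of Corollary 2.}
For $N=2$, one has $\kappa=1$ and Proposition 2 applies. Let $N\geq3$,
$\omega=e^{2\pi i\theta}$ and $\omega'=e^{2\pi i\theta'}$. The first two complex
components of $\bv=\sigma(\mm(\theta')-\mm(\theta))$ satisfy
$v_{2}=(\omega+\omega')v_{1}$ and $\omega\omega'\bar v_{1}=-v_{1}$. Hence
(\ref{van}) holds for
\[
\Pi_{\theta}(\bv)=\omega^{2}|v_{1}|^{2}-\omega\bar v_{1}v_{2}-v_{1}^{2}.
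\]
This is a polynomial with complex coefficients in the real coordinates of
$\bv$, and Step 2 applies to it unchanged.

Suppose that $\WW_{]0,1]}(\theta)=\MMSE(\theta)$. Then (\ref{pde2}) holds for
infinitely many $\omega$, so the coefficient of $\omega^{2}$ vanishes. This says
that $\hat g$ is harmonic in $x_{1}\in\mathbb{C}$. Being bounded, it does not
depend on $x_{1}$. However, $\|\mm\|$ is constant, so the posterior at
$\bx=\mathbf{0}$ is the prior. The gradient of $\hat g$ in $x_{1}$ at this point
is
\[
\sqrt{2\rho}\;\mathrm{Cov}(\theta,e^{2\pi i\theta})
=\sqrt{2\rho}\;\frac{ie^{i\pi\ell}}{\ell}
\int_{-\ell/2}^{\ell/2}t\sin(2\pi t)\,dt\neq0,
\]
a contradiction. \hfill$\blacksquare$

\subsection{Proof of Proposition 3\label{A:gap}}

Let $0<\varepsilon\leq1$ and let $M\geq\varepsilon^{-3}$ be an integer. Take
$a_{1}^{2}=\varepsilon$ and $a_{n}^{2}=1/(\varepsilon^{2}M)$ for
$2\leq n\leq2M+1$, so that $a_{1}\geq a_{n}$. Below, $C$ denotes absolute
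constants.

\smallskip\noindent\textbf{Step 1: a cubic pseudo-estimator.}
Fix $\theta$ and put $\omega=e^{2\pi i\theta}$. Define
$\zeta_{n}(\bet)=\eta_{n}/(a_{n}\omega^{n})-1$ and
$\zeta_{-n}=\bar\zeta_{n}$. To a Laurent polynomial
$f(w)=\sum_{|n|\leq2M+1}f_{n}w^{n}$ with $f(1)=0$, associate
$[f]=\sum_{n\neq0}f_{n}\zeta_{n}$. This is a complex-valued, real-linear function
of $\bet-\mm(\theta)$. Its gradient has squared norm
\[
\|[f]\|^{2}=2\sum_{n\neq0}|f_{n}|^{2}/a_{|n|}^{2}.
\]
At $\bet=(1-\sigma)\mm(\theta)+\sigma\mm(\theta')$, it takes the value
$\sigma f(w)$, where $w=\omega'/\omega$ and $\omega'=e^{2\pi i\theta'}$.

Let $A(w)=\frac{1}{2M}\sum_{1\leq|n|\leq M}w^{n}$, and define
\[
U_{\theta}=\omega\Big\{1+[(w-1)(2A-A^{2})]+3\,[(w-1)(1-A)]\,[1-A]
-2\,[w-1]\,[1-A]^{2}\Big\}.
\]
At the above point $\bet$, with $\chi=(1-A(w))^{2}$,
\[
U_{\theta}(\bet)=\omega+(\omega'-\omega)\,\tau(\sigma,w),\qquad
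\tau(\sigma,w)=(1-\chi)\sigma+\chi(3\sigma^{2}-2\sigma^{3}).
\]
Since $\tau(\sigma,w)+\tau(1-\sigma,1/w)=1$, we have
$U_{\theta}(\bet)=U_{\theta'}(\bet)$ for all $\theta$, $\theta'$ and $\sigma$.
Let $u(\cdot,\theta)$ be the polynomial with
$E_{\bz}[u(\bet+\bz,\theta)]=U_{\theta}(\bet)$. By (\ref{chord}) and the moment
bound of Step 2, $\mathrm{Re}\,u$ is a pseudo-estimator for $J=\,]0,1]$.

\smallskip\noindent\textbf{Step 2: its error.}
The Hermite expansion gives
\[
E_{\bx|\theta}\big[|u-\omega|^{2}\big]
=\sum_{k=1}^{3}\frac{1}{k!}\,\|\nabla^{k}U_{\theta}(\mm(\theta))\|^{2}.
\]
For a product of $k$ linear forms, the norm of $\nabla^{k}$ is at most $k!$
times the product of their norms. We have $\|[1-A]\|^{2}\leq\varepsilon^{2}$ and
$\|[w-1]\|^{2}=2/\varepsilon$. Furthermore,
\[
(w-1)A=\frac{w^{M+1}-w+1-w^{-M}}{2M},
\]
and $|A|\leq1$ on the unit circle. By Parseval's identity, $\|[(w-1)A]\|^{2}$
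and $\|[(w-1)(2A-A^{2})]\|^{2}$ are at most $C\varepsilon^{2}/M$. The terms
$k=1,2,3$ are thus at most $C\varepsilon^{2}/M$, $C\varepsilon$ and
$C\varepsilon^{3}$. By Lemma 1, $\WW_{]0,1]}(g)\leq C\varepsilon$.

\smallskip\noindent\textbf{Step 3: the MMSE at the higher SNR.}
In the model $\bx=\sqrt K\,\mm(\theta)+\bz$, let $\Lambda_{\theta}$ be the
likelihood ratio with respect to pure noise. Since $|g|\leq1$ and $E[g]=0$,
\[
\tfrac12-\MMSE(g)=E[\hat g^{2}]\leq E[|\hat g|]
=E_{\bz}\Big|\int_{0}^{1}g\,\Lambda_{\theta}(\bz)\,d\theta\Big|
\leq\Big(\iint\big|e^{K\langle\mm(\theta),\mm(\theta')\rangle}-1\big|\,
d\theta\,d\theta'\Big)^{1/2}.
\]
The inner product is $\sum_{n}a_{n}^{2}\cos2\pi n(\theta-\theta')$. As
$M\to\infty$, it stays bounded and tends a.e. to
$\varepsilon\cos2\pi(\theta-\theta')$. The upper limit of the right-hand side is
therefore at most $(e^{K\varepsilon}-1)^{1/2}$. It remains to choose
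$\varepsilon$ small and then $M$ large. \hfill$\blacksquare$

\subsection{Proof of Proposition 4\label{A:thr}}

Here $N$ is large, $C$ denotes positive constants that depend only on $\ell$ and
$\gamma$, and $Q$ is the standard Gaussian tail function. In the model
(\ref{tone}),
\begin{equation}
\langle\mm(\theta),\mm(\theta+h)\rangle=2\En R(h),\quad
R(h)=\frac{1}{N-1}\sum_{n=1}^{N-1}\cos2\pi nh,\quad
|R(h)|\leq\frac{C}{N|h|}\ \ (0<|h|\leq\ell). \label{R}
\end{equation}

\smallskip\noindent\textbf{Step 1: upper bound for the exponent 1/2.}
Let $\tilde g$ be a Lipschitz 1-periodic function equal to $\theta$ on
$[0,\ell]$, with Fourier coefficients $c_{j}$. The integrand in
(\ref{personick}) is non-negative. Hence $\ell\,\WW_{1/2}(\theta)$ is at most
the value of $\WW_{1/2}(\tilde g)$ for the uniform prior on $]0,1[$. For a
non-negative sequence $a$, set
\[
H(a)=\sum_{k\in\mathbb{Z}}\big(\sqrt{a_{k+1}}-\sqrt{a_{k}}\big)^{2}.
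\]
Use (\ref{closed}), the inequality
$(a-b)^{2}/(a+b)\leq2(\sqrt a-\sqrt b)^{2}$, and the triangle inequality for
square-summable sequences. With $\lambda$ as in (\ref{B}), they give
\[
\ell\,\WW_{1/2}(\theta)\leq\sum_{j}|c_{j}|^{2}\sum_{k}
\big(\sqrt{\lambda_{k+j}}-\sqrt{\lambda_{k}}\big)^{2}
\leq H(\lambda)\sum_{j}j^{2}|c_{j}|^{2}\leq C\,H(\lambda).
\]

Let $\nu$ be the uniform distribution on $\{-(N-1),\ldots,N-1\}$, and let
$\mu=\rho(2N-1)/4=\En/2+o(1)$. By (\ref{B}), $\lambda$ is a compound Poisson
distribution:
\[
\lambda=a+b,\qquad a=e^{-\mu}(\delta_{0}+\mu\nu),\qquad
b=e^{-\mu}\sum_{j\geq2}\frac{\mu^{j}}{j!}\,\nu^{\ast j}.
\]
The functional $H$ is convex, positively homogeneous and invariant under shifts.
It is thus subadditive, and convolution with $\nu$ does not increase it. Since
$\nu\ast\nu$ is triangular,
\[
H(b)\leq H(\nu\ast\nu)=\frac{2}{(2N-1)^{2}}\sum_{j=0}^{2N-2}
\big(\sqrt{j+1}-\sqrt j\big)^{2}\leq\frac{C\ln N}{N^{2}}.
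\]
A first estimate is $H(\lambda)\leq H(b)+H(a)\leq H(b)+Ce^{-\mu}$. A second one
follows from the triangle inequality:
\[
H(\lambda)\leq2H(b)+8\sum_{k}\big(\sqrt{\lambda_{k}}-\sqrt{b_{k}}\big)^{2}
\leq2H(b)+2\sum_{|k|<N}\frac{a_{k}^{2}}{b_{k}}.
\]
For $j\geq2$, $\nu^{\ast(j-1)}$ is symmetric, unimodal and supported in
$|k|\leq(j-1)(N-1)$. It therefore gives mass at least $1/(2(j-1))$ to
$\{0,\ldots,N-1\}$, and likewise to the reflected set. It follows that
$\nu^{\ast j}(k)\geq1/(4jN)$ for $|k|<N$. The Poisson mass of
$\{2\leq j\leq2\mu\}$ tends to one, so $b_{k}\geq1/(C\mu N)$ for $|k|<N$. Also
$\sum_{k}a_{k}^{2}\leq Ce^{-2\mu}$. Together, the two estimates give
\begin{equation}
\WW_{1/2}(\theta)\leq C\Big(\frac{\ln N}{N^{2}}
+\min\big\{e^{-\En/2},\ \En Ne^{-\En}\big\}\Big). \label{up}
\end{equation}

\smallskip\noindent\textbf{Step 2: a local lower bound.}
In (\ref{psi}), take $s=1/2$, $h=1/(N\sqrt{\En})$ and $q=1_{]h,\ell[}$. Then
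$E[\psi^{2}]\leq2$ and $|E[\theta\psi]|=h(1-h/\ell)B(h)$. Since
$B(h)\geq e^{-\pi^{2}}$,
\begin{equation}
\WW_{1/2}(\theta)\geq\frac{1}{C\En N^{2}}. \label{loc}
\end{equation}

\smallskip\noindent\textbf{Step 3: lower bounds from distant test points.}
Let $I_{1}=\,]0,\ell/3[$ and $I_{2}=\,]2\ell/3,\ell[$. Let $f(L)=\sqrt L$ if
$J=\{1/2\}$, and $f(L)=\min(1,L)$ if $J$ is infinite. Define
\begin{equation}
\psi(\bx,\theta)=1_{I_{2}}(\theta)\int_{I_{1}}f(L(\bx;\theta',\theta))d\theta'
-1_{I_{1}}(\theta)\int_{I_{2}}f(L(\bx;\theta',\theta))d\theta'. \label{psif}
\end{equation}
As $f(L)^{2}\leq L$, we have $\psi\in\LL$. As $f(L)=Lf(1/L)$, every $u\in\LL$
satisfies
\begin{equation}
E[u\psi]=\frac1\ell\int_{I_{1}}\int_{I_{2}}E_{\bx|\theta}
\big[(u(\bx,\theta')-u(\bx,\theta))\,f(L(\bx;\theta',\theta))\big]\,
d\theta'\,d\theta . \label{pair}
\end{equation}
Let $u$ be a pseudo-estimator. If $J=\{1/2\}$, the integrand vanishes a.e. by
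(\ref{pseudo}). If $J$ is infinite, (\ref{chord}) gives, for a.e. pair,
$E_{\bx|\theta}[(u(\bx,\theta')-u(\bx,\theta))L^{\sigma}]=0$ for all real
$\sigma$. By uniqueness of the Laplace transform, the conditional mean of
$u(\bx,\theta')-u(\bx,\theta)$ given $\ln L$ is zero, and the integrand again
vanishes. By Lemma 1, $\psi\in\mathcal{V}_{J}$, so
$\WW_{J}(\theta)\geq E[\theta\psi]^{2}/E[\psi^{2}]$.

Let $\theta$ lie in one of the two intervals and $\theta_{1},\theta_{2}$ in the
other. Put $L_{i}=L(\bx;\theta_{i},\theta)$,
$\mathbf{d}_{i}=\mm(\theta_{i})-\mm(\theta)$ and
$R_{12}=R(\theta_{1}-\theta_{2})$. By (\ref{R}), uniformly in these points,
$\|\mathbf{d}_{i}\|^{2}=4\En+o(1)$ and
$\langle\mathbf{d}_{1},\mathbf{d}_{2}\rangle=2\En(1+R_{12})+o(1)$. Hence, for
$0\leq\sigma\leq1$,
\begin{equation}
E_{\bx|\theta}[(L_{1}L_{2})^{\sigma}]
=\exp\big(\En(-4\sigma+\sigma^{2}(6+2R_{12}))+o(1)\big). \label{mom}
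\end{equation}
Always $R_{12}\leq1$. Moreover, $\En R_{12}\leq C$ outside the strip
$|\theta_{1}-\theta_{2}|<\En/N$, whose area is at most $2\En/N$.

For $f(L)=\sqrt L$, we have
$E_{\bx|\theta}[f(L_{1})]=e^{-\|\mathbf{d}_{1}\|^{2}/8}\geq e^{-\En/2}/C$. Using
(\ref{pair}) with $u=\theta$, and (\ref{mom}) with $\sigma=1/2$, we obtain
\[
\WW_{1/2}(\theta)\geq\frac{e^{-\En}}{C\,(e^{-\En/2}+\En/N)}.
\]
With (\ref{up}) and (\ref{loc}), this proves (\ref{thr1}).

For $f(L)=\min(1,L)$, we have
$E_{\bx|\theta}[f(L_{1})]=2Q(\|\mathbf{d}_{1}\|/2)\geq e^{-\En/2}/(C\sqrt{\En})$.
Also $f(L)\leq L^{\sigma}$ for $0\leq\sigma\leq1$. Using (\ref{mom}) with
$\sigma=1/3$ outside the strip and $\sigma=1/4$ inside it, we obtain
\[
\WW_{J}(\theta)\geq
\frac{e^{-\En}}{C\En\,\big(e^{-2\En/3}+(\En/N)\,e^{-\En/2}\big)}
=N^{-\max\{\gamma/3,\ \gamma/2-1\}+o(1)}.
\]
For $\gamma\leq6$ the maximum is $\gamma/3$, which proves (\ref{thr2}).

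\smallskip\noindent\textbf{Step 4: upper bound on the MMSE.}
This is the classical union bound \cite{WJ}. Take a grid $(\theta_{j})$ in
$[0,\ell]$ with spacing at most $1/(N\En)$ and at most $CN\En$ points. Estimate
$\theta$ by the grid point that minimizes $\|\bx-\mm(\theta_{j})\|$. Let
$\theta_{0}$ be the grid point nearest to $\theta$, so that
$\|\mm(\theta)-\mm(\theta_{0})\|\leq C/\sqrt{\En}$. If
$|\theta_{j}-\theta_{0}|\geq\En/N$, then (\ref{R}) gives
$\|\mm(\theta_{j})-\mm(\theta_{0})\|^{2}\geq4\En-C$. The probability of
selecting such a point is at most
\[
Q\Big(\tfrac12\|\mm(\theta_{j})-\mm(\theta_{0})\|
-\|\mm(\theta)-\mm(\theta_{0})\|\Big)\leq Ce^{-\En/2}.
\]
Therefore $\MMSE(\theta)\leq C\En^{2}/N^{2}+CN\En e^{-\En/2}$, which is
$N^{-2+o(1)}$ for $\gamma\geq6$. For infinite $J$ we have
$\MMSE\geq\WW_{J}=\WW_{]0,1]}\geq\WW_{1/2}$. Hence (\ref{loc}) completes the
proof of (\ref{thr3}). \hfill$\blacksquare$

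\end{document}
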